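# Rational Inattention When States and Choice Characteristics Are Learned Separately

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves the problem of an agent who must learn her state and the characteristics of her options through separate experiments, in any adaptive order, paying only Shannon costs. The menu is finite, has known composition, and is shuffled uniformly and independently of the state. She loses nothing by learning about the state first, and the least cost of a choice rule is the cost proposed by Engh (2025) plus a weighted form of Wyner's common information. Optimal choice is a mixed logit. The state is ignored altogether when stakes are small or exposure is concentrated, so shifting exposure toward demand can lead to a poor local optimum. When optimal behavior is unique, as it is for almost every utility function, the state-dependent choices of identical agents at nearby priors identify their unobserved beliefs. If choice depends on the state, the same data identify the ratio of the two information prices without knowledge of utility or exposure.

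## 1 Introduction

A consumer who wants the right health plan has two pieces of homework. She must find out something about her health, and she must read the contracts. No single observation does both. A medical examination says nothing about what a particular plan covers, and a brochure says nothing about her health. She can move back and forth between the tasks, letting each guide the other. An economist deciding whether to simplify the brochures or subsidize the examination needs to know what this process costs and which part of it holds her back.

Engh (2025) points out that standard rational inattention cannot answer this question, because it charges only for the final recommendation. He introduces a "Monty Hall" environment, in which a known collection of characteristics is hidden behind arbitrary labels, and proposes a cost with separate prices for filtering characteristics and sorting them across states. His agent, however, still receives one message that may depend jointly on the state and the menu. The question behind his proposal therefore remains open. What does a choice rule cost when its inputs must actually be learned separately?

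This paper answers that question in Engh's environment. At each step the agent runs an experiment on the state or on a single label. She designs it freely, pays $\lambda$ per unit of information about the state and $\kappa$ per unit about the label, and continues as long as she likes. Let $P$ be a joint distribution of the chosen characteristic $\xi$ and the state $\theta$. Let $p$ be its marginal over characteristics and $\phi$ the composition of the menu. The main theorem states that the infimum cost of producing $P$ is

$$
C(P)=\kappa D(p\Vert\phi)+\lambda I(\xi;\theta)+\min_{s:\ \xi\perp\theta\mid s}\big\{\kappa I(s;\xi)+\lambda I(s;\theta\mid\xi)\big\}\tag{1}
$$

where $D$ is relative entropy and $I$ is mutual information. The first two terms are Engh's cost. The third is the price of combining inputs that were learned apart. At equal prices it is $\lambda$ times the common information of Wyner (1975). The formula holds for every menu size.

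Two facts lie behind it. Separate experiments never make independent objects dependent, so the agent's own record must account for all of the correlation between choice and state. And when composition is known, a search that samples labels at random and rarely accepts reveals almost nothing until it succeeds. Nothing she finds in the menu can then make her wish she had studied the state differently. The Monty Hall design is essential to the second fact. With a known state and an exchangeable prior, inspection approaches the standard rational-inattention value for all utilities if and only if any one option reveals the menu's composition. With $J$ independent draws from $\phi$, the value implied by (1) remains correct up to an error of order $1/J$.

The second set of results describes behavior. Choice is a mixture of logits with an endogenous mixing distribution. Because knowledge of the state is useless without knowledge of the menu, the agent ignores the state entirely when stakes are small relative to $\sqrt{\kappa\lambda}$. She also ignores it, whatever the stakes, when exposure is concentrated enough. Engh's rule of shifting exposure toward demand still raises welfare at each step, but it can now converge to a menu on which nobody learns what they need.

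The third result separates the two frictions empirically. Suppose that signal $s$ leaves the agent with belief $\pi_s$ about the state and leads her to a distribution $q_s$ over characteristics. At an optimum, every two signals satisfy

$$
\lambda D(\pi_s\Vert\pi_t)=\kappa D(q_t\Vert q_s)\tag{2}
$$

Neither utility nor exposure appears. The signals are unobserved, but when the optimum is unique they can be recovered from the state-dependent choices of populations that differ only in their base rates. If the agent learns anything about the state, (2) then identifies $\eta=\kappa/\lambda$.

The model builds on Sims (2003), Matějka and McKay (2015), and Engh (2025). Maćkowiak and Wiederholt (2009) require separate signals about separate shocks, without adaptive design. Walker-Jones (2019) prices attributes differently but allows joint signals, as does the sequential model of Hébert and Woodford (2023). Ke and Villas-Boas (2019), Jain and Whitmeyer (2021), and Liang, Mu, and Syrgkanis (2022) study adaptive attention to Brownian sources. The closest reduced form is that of Genewein et al. (2015), who assume a perception stage followed by an action stage and derive coupled logit first-order conditions. Here that architecture is derived from optimization over all adaptive policies.

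The analysis also borrows from the theory of interactive communication. The lower bound in (1) uses the rectangle property of protocols (Bar-Yossef et al. 2004; see also Aumann and Hart 1986). The upper bound uses rejection sampling, whose link to relative entropy is familiar from Harsha et al. (2010). In that literature, optimal protocols can require infinitely many rounds even for two bits (Braverman et al. 2013), and exact costs are rarely known once errors are allowed (Li 2018). The contribution here is to show that the two bounds meet for every choice rule on every Monty Hall menu, and to draw the consequences for behavior, design, and identification.

Section 2 derives the cost, Section 3 solves the agent's problem, and Section 4 turns to identification.

## 2 Model

### 2.1 A Monty Hall environment with separate experiments

The labels are $1,\ldots,J$. The characteristic set $X$ and the state set $\Theta$ are finite. The menu $\boldsymbol\xi=(\xi_1,\ldots,\xi_J)$ contains $J\phi(x)>0$ copies of each $x$, and its prior $\rho$ is uniform over their arrangements. The state is independent of the menu and has full-support prior $\mu$. Choosing label $a$ yields characteristic $\xi=\xi_a$ and utility $u(\xi,\theta)$.

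A *policy* prescribes one of three moves after each history.

1. *State experiment.* Observe a finite signal $y$ whose distribution depends only on $\theta$, and pay $\lambda I(y;\theta)$.
2. *Inspection.* Pick a label $j$, observe a finite signal $y$ whose distribution depends only on $\xi_j$, and pay $\kappa I(y;\xi_j)$.
3. *Choice.* Stop and take a label.

The signal structure may depend on the history in any way, and mutual information is evaluated at current beliefs. Both prices are positive and logarithms are natural. Uninformative signals are free, so the agent can randomize. A policy must stop with probability one. There is no discounting, fixed cost per move, or bound on the number of moves.

The *outcome* of a policy is the law $P$ of $(\xi,\theta)$. It belongs to $\mathcal Q=\{P\in\Delta(X\times\Theta):P_\theta=\mu\}$. Writing $p=P_\xi$, Engh's cost is

$$
C^{E}(P)=\kappa D(p\Vert\phi)+\lambda I_P(\xi;\theta)\tag{3}
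$$

At $\kappa=\lambda$ this is the standard one-message cost $\lambda D(P\Vert\phi\otimes\mu)$.

### 2.2 Reduction to two stages

A *plan* is a finite family $(\tau_s,\pi_s,q_s)$ of positive weights and distinct pairs $(\pi_s,q_s)\in\Delta\Theta\times\Delta X$ with $\sum_s\tau_s\pi_s=\mu$. Its outcome is $\sum_s\tau_s\,q_s\otimes\pi_s$ and its cost is

$$
\sum_s\tau_s\big[\lambda D(\pi_s\Vert\mu)+\kappa D(q_s\Vert\phi)\big]\tag{4}
$$

Equivalently, a plan is a finite random variable $s$ given which $\xi$ and $\theta$ are independent. Taking $s=\theta$ shows that every $P\in\mathcal Q$ has a plan. Let $C(P)$ be the least cost of a plan with outcome $P$. The minimum exists because the set

$$
K=\operatorname{conv}\big\{\big(q\otimes\pi,\ D(\pi\Vert\mu),\ D(q\Vert\phi)\big):q\in\Delta X,\ \pi\in\Delta\Theta\big\}
$$

is compact.

**Theorem 1 (The cost of separate learning).** *For every $P\in\mathcal Q$, the infimum of expected cost over policies with outcome $P$ is*

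$$
C(P)=\kappa D(p\Vert\phi)+\min_{s:\ \xi\perp\theta\mid s}\big\{\lambda I(s;\theta)+\kappa I(s;\xi)\big\}\tag{5}
$$

*The infimum is approached by policies that have outcome exactly $P$, begin with one state experiment, and never return to the state. It is unchanged if an inspection may depend on the whole menu, at cost $\kappa I(y;\boldsymbol\xi)$.*

*Proof.* Expression (5) rewrites (4), since $\sum_s\tau_sD(\pi_s\Vert\mu)=I(s;\theta)$ and $\sum_s\tau_sD(q_s\Vert\phi)=D(p\Vert\phi)+I(s;\xi)$.

Consider any policy, allowing whole-menu inspections. The likelihood of a history $h$ is a product of factors, each depending only on the menu or only on the state. The posterior is therefore a product $r_h\otimes\pi_h$. A state experiment leaves $r_h$ unchanged, and its mutual information is the expected increase in $D(\pi_h\Vert\mu)$. An inspection leaves $\pi_h$ unchanged, and its mutual information equals $I(y;\boldsymbol\xi)$, the expected increase in $D(r_h\Vert\rho)$. Both divergences are bounded. Summing over moves and applying bounded convergence gives

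$$
\text{expected cost}=\mathbb E\big[\lambda D(\pi_h\Vert\mu)+\kappa D(r_h\Vert\rho)\big]\tag{6}
$$

where $h$ is now the terminal history.

Let $q_h$ be the marginal of $r_h$ at the label chosen after $h$. Every label has marginal $\phi$ under $\rho$, so data processing gives $D(r_h\Vert\rho)\geq D(q_h\Vert\phi)$. Moreover $P=\mathbb E[q_h\otimes\pi_h]$. The expectation of $(q_h\otimes\pi_h,D(\pi_h\Vert\mu),D(q_h\Vert\phi))$ lies in $K$, so the policy costs at least $C(P)$.

For the reverse inequality we construct a filter, in enough generality for later use. Take any prior over menus and any $w:X\to[0,\infty)$ such that $\bar w(\boldsymbol x)=J^{-1}\sum_jw(x_j)$ is positive on the prior's support. For small $\varepsilon>0$, the *$w$-filter* repeatedly draws a label $j$ uniformly with replacement and observes a signal that says "accept" with probability $\varepsilon w(\xi_j)$. It chooses the first label accepted. Given the menu $\boldsymbol x$, the trials are independent, their expected number is $1/(\varepsilon\bar w)$, and label $a$ is chosen with probability $w(x_a)/(J\bar w)$.

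Let $Q_0$ be the law of the filter's history $h$ when every trial accepts with probability $\varepsilon$. By Wald's identity,

$$
D\big(\operatorname{law}(h\mid\boldsymbol x)\,\Vert\,Q_0\big)=\frac{1}{\varepsilon\bar w}\cdot\frac1J\sum_j d\big(\varepsilon w(x_j)\Vert\varepsilon\big)
$$

where $d$ is binary relative entropy. The expectation of the left side bounds $I(h;\boldsymbol\xi)$ from above, and $d(\varepsilon w\Vert\varepsilon)=\varepsilon(w\log w-w+1)+O(\varepsilon^2)$. Hence

$$
\limsup_{\varepsilon\downarrow0}I(h;\boldsymbol\xi)\leq\mathbb E[\log w(\xi)]+\mathbb E[1/\bar w]-1\tag{7}
$$

where $\xi$ is the chosen characteristic. By (6), the filter costs $\kappa I(h;\boldsymbol\xi)$.

Return to the Monty Hall prior and fix a cheapest plan for $P$. First run the state experiment that sends signal $s$ with probability $\tau_s\pi_s(\theta)/\mu(\theta)$. After $s$, run the filter with $w=q_s/\phi$. Because composition is known, every possible menu has

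$$
\bar w=\sum_x\phi(x)w(x)=1
$$

The chosen characteristic thus has law $q_s$ and is independent of $\theta$ given $s$, so the outcome is $P$. The right side of (7) is $D(q_s\Vert\phi)$, so the total cost approaches $C(P)$. ∎

The filter supplies a search process for Engh's filtering cost. His axioms set aside the cost of the options discarded along the way. Here every rejection is paid for, and the total still converges to relative entropy.

Wyner's common information is $W(P)=\min_{s:\ \xi\perp\theta\mid s}I(s;(\xi,\theta))$. It is at least $I_P(\xi;\theta)$ and vanishes exactly when $\xi$ and $\theta$ are independent.

**Corollary 2 (The missing term).** *Equation (1) holds, and*

$$
\min\{\kappa,\lambda\}\,W(P)\leq C(P)-C^E(P)\leq\max\{\kappa,\lambda\}\,W(P)
$$

*Proof.* Conditional independence gives $I(s;\theta)=I(\xi;\theta)+I(s;\theta\mid\xi)$, which turns (5) into (1). The two information terms inside the minimum in (1) are nonnegative and sum to $I(s;(\xi,\theta))$. ∎

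Thus (3) understates the cost of separate learning for every rule that responds to the state.

**Remark 3 (Other ways of learning the state).** The ordering result does not require Shannon costs for the state. Suppose only certain state experiments are available, at prices that depend arbitrarily on earlier state experiments and their results. The agent can run any policy against a mock menu that she draws from $\rho$ herself, and then filter the real menu with $w=q_h/\phi$. The outcome and the expected state costs are unchanged. The inspection cost approaches the lower bound $\kappa\,\mathbb E[D(q_h\Vert\phi)]$.

### 2.3 The reduced problem

For a belief $\pi$, write $u_\pi(x)=\sum_\theta\pi(\theta)u(x,\theta)$ and

$$
g(\pi)=\kappa\log\sum_x\phi(x)e^{u_\pi(x)/\kappa}
\qquad
q_\pi(x)=\phi(x)e^{[u_\pi(x)-g(\pi)]/\kappa}\tag{8}
$$

For every $q\in\Delta X$,

$$
\mathbb E_q[u_\pi]-\kappa D(q\Vert\phi)=g(\pi)-\kappa D(q\Vert q_\pi)\tag{9}
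$$

An optimal plan therefore has $q_s=q_{\pi_s}$. Setting $G(\pi)=g(\pi)-\lambda D(\pi\Vert\mu)$, the agent's value is

$$
V(\phi)=\max_{P\in\mathcal Q}\big\{\mathbb E_P[u]-C(P)\big\}=\max_{\sum_s\tau_s\pi_s=\mu}\ \sum_s\tau_sG(\pi_s)\tag{10}
$$

A dynamic problem with $J+1$ sources has become a single concavification. From now on, optimal plans and outcomes are those that solve (10). Since $J$ no longer appears, we follow Engh in treating $\phi$ as an arbitrary distribution of exposure.

### 2.4 A health-insurance example

Suppose there are $n$ health risks. Let $X=\Theta=\{-1,1\}^n$, let $\phi$ and $\mu$ be uniform, and let $u(x,\theta)=\sum_ib_ix_i\theta_i$ with $b_i>0$. Write $m_i=\mathbb E_\pi[\theta_i]$ and $\psi(m)=d(\frac{1+m}2\Vert\frac12)$. Subadditivity of entropy gives

$$
G(\pi)\leq\sum_i\big[\kappa\log\cosh(b_im_i/\kappa)-\lambda\psi(m_i)\big]
$$

with equality when the coordinates are independent under $\pi$.

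Each summand is even. Its derivative $b_i\tanh(b_im/\kappa)-\lambda\operatorname{artanh}m$ is strictly concave on $[0,1)$, starts at zero with slope $b_i^2/\kappa-\lambda$, and tends to $-\infty$. The maximizers are therefore $\pm m_i^*$, where

$$
m_i^*>0\quad\text{if and only if}\quad b_i^2>\kappa\lambda
$$

Product beliefs with means $\pm m_i^*$ and independent fair signs average to $\mu$, so they are optimal. Coverage matches risk $i$ with probability $\frac12[1+m_i^*\tanh(b_im_i^*/\kappa)]$.

Under (3), the match probability is instead $\frac12[1+\tanh(b_i/\lambda)]$, however hard the contracts are to read. Engh's two-contract example is $n=1$ and $b_1=1/2$, up to a constant in utility. At $\kappa=\lambda=1/2$, his consumer obtains the right contract 88 percent of the time. A consumer who must learn the two inputs separately does not try, and obtains it half the time. With $n$ such risks, the value under (3) grows linearly in $n$ while the value here stays at zero.

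### 2.5 Why the composition must be known

Applications often assume independent options (Brown and Jeon 2024). Learning the state first can then be strictly suboptimal. Take one risk with stake $b$ and two independently drawn contracts. An agent who reads both, and studies her health only if they differ, earns $\frac\lambda2\log\cosh(b/\lambda)-2\kappa\log2$. An agent who studies her health first and never returns to it earns at most

$$
\max_m\big\{b|m|/2-\lambda\psi(m)\big\}=\lambda\log\cosh\big(b/(2\lambda)\big)
$$

By strict convexity of $\log\cosh$, this is smaller when $\kappa$ is small.

Uncertain composition also undermines the filter, even when there is no state to learn.

**Theorem 4 (When inspection reproduces the logit).** *Suppose the state is known, utility is $v(x)$, and $\rho$ is any exchangeable prior on $X^J$. Let $Z=J^{-1}\sum_je^{v(\xi_j)/\kappa}$. The value with whole-menu signals is $\kappa\,\mathbb E[\log Z]$. Policies that inspect one label at a time approach this value if and only if $Z$ is almost surely a function of $\xi_1$. This holds for every $v$ if and only if no two possible compositions have a characteristic in common.*

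*Proof.* Work in $L^2(\rho)$ and define $f^a(\boldsymbol x)=e^{v(x_a)/\kappa}/Z(\boldsymbol x)$. Then $\sum_af^a=J$, so exchangeability gives $\mathbb E_\rho[f^a]=1$. By (6), the net payoff of any policy is

$$
\kappa\,\mathbb E[\log Z]-\kappa\,\mathbb E\big[D(r_h\Vert\rho f^a)\big]\tag{11}
$$

where $a$ is the chosen label. The whole-menu signal that recommends $a$ with probability $f^a/J$ makes the second term zero. This is the logit of Matějka and McKay (2015).

If $Z=z(\xi_1)$, then $Z=z(\xi_j)$ for every $j$. The filter with $w=e^{v/\kappa}/z$ has $\bar w=1$, and by (7) its net payoff approaches $\kappa\,\mathbb E[\log Z]$.

Now suppose $Z$ is not a function of $\xi_1$. Then no $f^a$ is constant. Let $L$ be the span of the $f^a$, which contains the constants. We claim that $L$ contains no nonconstant function of one label. If $\gamma(x_1)=\sum_a\beta_af^a$, averaging over permutations that fix label 1 gives

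$$
\gamma=\beta_1f^1+\bar\beta\,(J-f^1)
$$

where $\bar\beta$ is the average of the other coefficients. If $\gamma$ were nonconstant, $f^1$ and hence $Z$ would be functions of $x_1$. The other labels are symmetric.

Let $N$ be the orthogonal projection onto $L^\perp$. There are $c,\delta>0$ such that $\Vert N(F\gamma)\Vert\geq c\Vert F\gamma\Vert$ whenever $\Vert F-1\Vert<\delta$, $\gamma$ depends on one label, and $\mathbb E_\rho[F\gamma]=0$. Otherwise, normalizing $\Vert\gamma\Vert=1$ and passing to a limit would give a nonzero, mean-zero function of one label in $L$. Shrink $\delta$ so that $\Vert f^a-1\Vert\geq2\delta$ for every $a$.

Fix a policy with stopping time $T$. Its posterior densities $F_t=r_t/\rho$ form a bounded martingale starting at $1$. Each increment has the form $F_t\gamma$, where $\gamma$ depends on one label and $\mathbb E_\rho[F_t\gamma]=0$. Let $\sigma$ be the earlier of $T$ and the first time that $\Vert F_t-1\Vert\geq\delta$, and let $\alpha=\Pr(\Vert F_\sigma-1\Vert\geq\delta)$. Orthogonality of martingale increments gives

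$$
\mathbb E\Vert F_T-f^a\Vert^2\geq\mathbb E\Vert NF_T\Vert^2\geq\mathbb E\Vert NF_\sigma\Vert^2\geq c^2\,\mathbb E\Vert F_\sigma-1\Vert^2\geq c^2\delta^2\alpha
$$

With probability at least $1-\alpha$, the policy stops within $\delta$ of $1$. Hence the same expectation is also at least $\delta^2(1-\alpha)$, and so it is at least $c^2\delta^2/(1+c^2)$. By Pinsker's inequality and equivalence of norms in finite dimensions, the loss in (11) is bounded away from zero uniformly over policies.

Finally, if the possible compositions share no characteristic, $\xi_1$ determines the composition and hence $Z$. If two of them share a characteristic, both are consistent with that value of $\xi_1$, and some $v$ gives them different values of $Z$. ∎

Among exchangeable priors, then, inspection supports the rational-inattention logit for all utilities only on Monty Hall menus and on mixtures of such menus with no characteristics in common. Large menus with independent draws nevertheless come close.

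**Proposition 5 (Large independent menus).** *Let $R=\max_{x,y,\theta}[u(x,\theta)-u(y,\theta)]$. Suppose $\xi_1,\ldots,\xi_J$ are independent draws from $\phi$, independent of the state. The supremum $V_J$ of net payoff over all policies satisfies*

$$
V(\phi)-\frac{\kappa e^{R/\kappa}}{J}\leq V_J\leq V(\phi)
$$

*Proof.* The lower bound on cost in Theorem 1 used only that the menu is independent of the state and that each label has marginal $\phi$. Hence $V_J\leq V(\phi)$.

Now implement an optimal plan as in that proof. After signal $s$, we have $u_{\pi_s}=g(\pi_s)+\kappa\log w$. By (7), utility net of inspection costs is, in the limit, at least $g(\pi_s)-\kappa(\mathbb E[1/\bar w]-1)$. Since $\mathbb E[\bar w]=1$,

$$
\mathbb E[1/\bar w]-1=\mathbb E\left[\frac{(\bar w-1)^2}{\bar w}\right]\leq\frac{\operatorname{Var}_\phi(w)}{J\min w}\leq\frac{\max w}{J\min w}\leq\frac{e^{R/\kappa}}{J}
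$$

Averaging over $s$ and subtracting the cost of the state experiment proves the claim. ∎

## 3 Solution and Implications

Throughout this section and the next, $\phi$ and $\mu$ have full support and the agent solves (10).

### 3.1 The choice rule

Given a plan, let $U_s(\theta)=\mathbb E_{q_s}[u(\cdot,\theta)]-\kappa D(q_s\Vert\phi)$ be the net payoff in state $\theta$ from filtering toward $q_s$.

**Theorem 6 (Balance and mixed logit).** *A plan with $q_s=q_{\pi_s}$ is optimal if and only if every $\pi_t$ has full support and, for every signal $t$,*

$$
\kappa D(q_t\Vert q_\pi)\leq\lambda D(\pi\Vert\pi_t)\qquad\text{for all }\pi\in\Delta\Theta\tag{12}
$$

*with equality at each of the plan's beliefs $\pi_s$. Every optimal plan therefore satisfies (2), and its choice probabilities are*

$$
p(x\mid\theta)=\sum_s\frac{\tau_se^{U_s(\theta)/\lambda}}{\sum_t\tau_te^{U_t(\theta)/\lambda}}\cdot\frac{\phi(x)e^{u_{\pi_s}(x)/\kappa}}{\sum_y\phi(y)e^{u_{\pi_s}(y)/\kappa}}\tag{13}
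$$

*Proof.* For $\pi_t$ with full support, define the affine function

$$
\ell_t(\pi)=\sum_\theta\pi(\theta)\left[U_t(\theta)-\lambda\log\frac{\pi_t(\theta)}{\mu(\theta)}\right]
$$

By (9),

$$
\ell_t(\pi)-G(\pi)=\lambda D(\pi\Vert\pi_t)-\kappa D(q_t\Vert q_\pi)\tag{14}
$$

Both divergences and their first derivatives vanish at $\pi=\pi_t$, so $\ell_t$ is the tangent to $G$ there. Under the stated conditions, $\ell_t\geq G$ with equality at every $\pi_s$. The plan then earns $\ell_t(\mu)$, and no plan earns more.

Conversely, take an optimal plan. Since $\mu$ is interior, the concave envelope of $G$ has a supporting affine function $\ell$ at $\mu$. Then $G\leq\ell$, with equality at every $\pi_s$. No $\pi_s$ lies on the boundary: moving a fraction $\varepsilon$ of the way toward $\mu$ would raise entropy by order $\varepsilon\log(1/\varepsilon)$ and change the other terms of $G-\ell$ by $O(\varepsilon)$. Hence $\ell=\ell_t$ for every $t$, and (14) gives (12).

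Evaluating $\ell_s=\ell$ at the point mass $\delta_\theta$ gives $\pi_s(\theta)/\mu(\theta)=e^{[U_s(\theta)-\ell(\delta_\theta)]/\lambda}$. The probabilities $\tau_s\pi_s(\theta)/\mu(\theta)$ sum to one over $s$, which yields (13). ∎

The first factor in (13) is a rational-inattention logit over search strategies. The second is the exposure-weighted logit that each strategy produces. As in Engh's model, every available characteristic is chosen with positive probability in every state.

### 3.2 Uniqueness and invariance

The next result adapts the locally invariant posteriors property of Caplin, Dean, and Leahy (2022).

**Proposition 7 (Uniqueness and invariance).** *Given $(\phi,\mu,\kappa,\lambda)$, the optimal outcome is unique for Lebesgue-almost every $u$. Suppose it is unique, let $(\tau_s,\pi_s,q_s)$ be an optimal plan, and let $\tau'$ be any positive probability weights on its signals. At the prior $\nu=\sum_s\tau'_s\pi_s$, the unique optimal outcome is $P'=\sum_s\tau'_s\,q_s\otimes\pi_s$.*

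*Proof.* The value is a finite convex function of $u$, and every optimal outcome is a subgradient. Such a function is differentiable almost everywhere.

The conditions of Theorem 6 involve neither the weights nor the prior, so the reweighted plan is optimal at $\nu$. Suppose a second plan is optimal at $\nu$ and has outcome $P''$. For any plan with mean $\nu$, the average of $D(\pi\Vert\mu)$ exceeds the average of $D(\pi\Vert\nu)$ by the constant $D(\nu\Vert\mu)$. The two plans therefore have the same average of $G$.

For small $\varepsilon$, remove weights $\varepsilon\tau'$ from the original plan and insert $\varepsilon$ times the second plan. The result is optimal at $\mu$, and its outcome differs from the original by $\varepsilon(P''-P')$. Hence $P''=P'$. ∎

### 3.3 Neglect of the state

Measure the stakes of matching by

$$
\Omega=\max_{x,y,\theta,\theta'}\big[u(x,\theta)-u(y,\theta)-u(x,\theta')+u(y,\theta')\big]
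$$

Engh's weighted logit responds to the state whenever $\Omega>0$. Separate learning need not.

**Proposition 8 (State neglect).** *Let $M=\min\{\frac14,\ e^{R/\kappa}(1-\max_x\phi(x))\}$, with $R$ as in Proposition 5. If*

$$
\Omega^2M<4\kappa\lambda\tag{15}
$$

*then the unique optimal plan learns nothing about the state, and $p(x\mid\theta)=q_\mu(x)$.*

*Proof.* Fix $\pi\neq\mu$ at total variation distance $t$ from $\mu$. The values of $\Delta=u_\pi-u_\mu$ lie in an interval of length $t\Omega$. Along the segment from $\mu$ to $\pi$, the second derivative of $g$ is $\operatorname{Var}_q(\Delta)/\kappa$, where $q$ is the logit (8) at the current point.

This variance is at most $t^2\Omega^2/4$. It is also at most $t^2\Omega^2(1-q(x))$ for any $x$, and $1-q(x)\leq e^{R/\kappa}(1-\phi(x))$. Taylor's theorem and Pinsker's inequality give

$$
g(\pi)-g(\mu)-\nabla g(\mu)\cdot(\pi-\mu)\leq\frac{t^2\Omega^2M}{2\kappa}<2\lambda t^2\leq\lambda D(\pi\Vert\mu)
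$$

The linear term averages to zero over any plan, so every informative plan earns less than $g(\mu)$. ∎

In particular, the state is ignored whenever $\Omega<4\sqrt{\kappa\lambda}$. The one-risk example, in which $\Omega=4b_1$, shows that the constant is sharp. The mechanism resembles the nonconcavity of Radner and Stiglitz (1984). A little knowledge of the state justifies only a little filtering, so its benefit is of second order, like its cost.

### 3.4 A trap for the designer

Let $p^\phi$ be the marginal of an optimal outcome at exposure $\phi$. Engh's rule replaces $\phi$ with $\phi_\varepsilon=(1-\varepsilon)\phi+\varepsilon p^\phi$.

**Proposition 9 (Exposure traps).** *Fix $\varepsilon\in(0,1]$. Then*

$$
V(\phi_\varepsilon)\geq V(\phi)+\varepsilon\kappa D(p^\phi\Vert\phi)
$$

*Suppose $u_\mu$ has a unique maximizer $x^*$. If $\phi(x^*)$ is initially close enough to one, then repeated use of the rule drives $\phi(x^*)$ to one, the agent never learns about the state, and welfare converges to $u_\mu(x^*)$.*

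*Proof.* Exposure enters (5) only through $\kappa D(p\Vert\phi)$, so Engh's argument applies. Hold the outcome fixed and use $D(p^\phi\Vert\phi_\varepsilon)\leq(1-\varepsilon)D(p^\phi\Vert\phi)$.

Condition (15) holds whenever $\phi(x^*)$ exceeds some threshold below one. In that region $p^\phi=q_\mu$. If $\gamma>0$ is the gap between the two highest values of $u_\mu$, then

$$
p^\phi(x^*)\geq\frac{\phi(x^*)}{\phi(x^*)+(1-\phi(x^*))e^{-\gamma/\kappa}}
$$

The right side is continuous and exceeds $\phi(x^*)$ on $(0,1)$. Thus $\phi(x^*)$ rises, stays in the region, and converges to one. Welfare equals $g(\mu)$, which converges to $u_\mu(x^*)$ from below. ∎

Showing only $x^*$ is therefore a strict local optimum. Yet uniform exposure yields at least $\mathbb E[\max_xu(x,\theta)]-\lambda\log|\Theta|-\kappa\log|X|$. When information is cheap, the trap forfeits nearly the whole value of information, although the basin guaranteed by (15) is then small.

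No such local optimum can be inferior under (3), because that cost is jointly convex in $(P,\phi)$ and welfare is concave in $\phi$. With separate learning, a specialized product can sell poorly because it is too hard to find for anyone to bother learning whether she needs it.

## 4 Identification and Estimation

### 4.1 Why one population is not enough

Plans can be pooled, so $C$ is convex on $\mathcal Q$. It therefore has a subgradient at every strictly positive $P$, and $P$ is optimal when utility equals that subgradient. With utility unrestricted, such a table of choices by states is consistent with every pair of prices.

The usual method of reading posteriors from choices also fails. Every signal leads to every characteristic with positive probability, so $P(\theta\mid x)$ is only an average of the agent's beliefs.

### 4.2 Identification through base rates

Consider populations that share the unknown parameters $(u,\phi,\kappa,\lambda)$ and differ in their prior $\nu$. They might be age groups with different known health risks, or treatments in an experiment. The analyst observes an optimal outcome $P_\nu$ for each.

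**Theorem 10 (Base-rate identification).** *Maintain the assumption that the optimal outcome at $\mu$ is unique. Then the optimal plan at $\mu$ is unique and has $k\leq|\Theta|$ signals. It is identified by the outcomes $P_\nu$ for $\nu$ in any neighborhood of $\mu$. If $\xi$ and $\theta$ are dependent under $P_\mu$, then $k\geq2$ and*

$$
\eta=\frac{\kappa}{\lambda}=\frac{D(\pi_s\Vert\pi_t)}{D(q_t\Vert q_s)}\qquad\text{for all }s\neq t\tag{16}
$$

*Proof.* Whenever the limit exists, define from the data

$$
\widehat P_\nu=P_\mu+\lim_{\varepsilon\downarrow0}\frac{P_{(1-\varepsilon)\mu+\varepsilon\nu}-P_\mu}{\varepsilon}
$$

Fix any optimal plan at $\mu$. If $\nu=\sum_s\tau'_s\pi_s$ with positive weights, Proposition 7 shows that the limit exists and that $\widehat P_\nu=\sum_s\tau'_s\,q_s\otimes\pi_s$.

To each finite sequence $\omega$ of characteristics, assign a vector $m_\omega\in\mathbb R^\Theta$ by

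$$
m_\varnothing=\mu
\qquad
m_{\omega x}=|m_\omega|\,\widehat P_{m_\omega/|m_\omega|}(x,\cdot)
$$

where $|m|$ is the sum of the coordinates of $m$. Every $q_s$ has full support, so induction shows that the recursion is well defined and that

$$
m_{x_1\cdots x_n}=\sum_s\tau_s\,q_s(x_1)\cdots q_s(x_n)\,\pi_s\tag{17}
$$

The left side depends only on the data. The data therefore determine $\sum_s\tau_sf(q_s)\pi_s$ for every polynomial $f$.

The $q_s$ are distinct, since $q_s=q_t$ implies $\pi_s=\pi_t$ by (2). Take any other plan that is optimal at $\mu$, either for the same parameters or for other admissible parameters generating the same data. It also satisfies (17). Choose polynomials equal to one at a single point among the two plans' vectors $q_s$ and zero at the others. It follows that the plans have the same vectors $q_s$ and the same associated vectors $\tau_s\pi_s$. They therefore coincide, which proves both uniqueness and identification.

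If the $\pi_s$ were affinely dependent, different positive weights would also average to $\mu$, and Theorem 6 would give a second optimal plan. Hence $k\leq|\Theta|$. Finally, a plan with one signal has an independent outcome, and (16) follows from (2). ∎

The recursion has a simple meaning. Give a new population the base rates found among those who chose $x$. Its members behave exactly as the original choosers would if they kept their beliefs and searched a freshly shuffled menu. Variation in base rates thus manufactures a panel of repeated choices from cross sections.

The theorem also provides specification tests. Equation (16) gives $k(k-1)$ expressions for one parameter, and (17) requires that $m_\omega$ not depend on the order of $\omega$. Under an observable rank condition, much less data is needed.

**Corollary 11 (Two populations).** *Suppose in addition that the $|X|\times|\Theta|$ matrix $P_\mu$ has rank $|\Theta|\geq2$. For almost every $\nu$ sufficiently near $\mu$, the beliefs $\pi_s$ are the normalized left eigenvectors of $P_\mu^{+}P_\nu$, where $P_\mu^+$ is a left inverse of $P_\mu$. The plan and $\eta$ can then be computed from these two tables.*

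*Proof.* Let $Q$ have columns $q_s$ and let $\Pi$ have rows $\pi_s$, so that $P_\mu=Q\operatorname{diag}(\tau)\Pi$. The rank condition and $k\leq|\Theta|$ make $\Pi$ square and invertible. Every $\nu$ near $\mu$ then equals $\sum_s\tau'_s\pi_s$ with positive weights. By Proposition 7,

$$
P_\mu^+P_\nu=\Pi^{-1}\operatorname{diag}(\tau'_s/\tau_s)\,\Pi
$$

The eigenvalues are distinct for almost every $\nu$, so the rows of $\Pi$ are determined. The columns of $P_\mu\Pi^{-1}$ are $\tau_sq_s$, and (16) gives $\eta$. ∎

The diagonalization is the one used for latent-variable models by Hu (2008). Here its exclusion restriction, that base rates move only the weights, follows from the agent's optimization.

### 4.3 Diagnosing the friction

Under the assumptions of Theorem 10, the agent maximizes a linear function over a fixed compact section of $K$, and the maximizer is unique. The envelope theorem gives

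$$
-\frac{\partial V}{\partial\log\kappa}=\kappa\sum_s\tau_sD(q_s\Vert\phi)
\qquad
-\frac{\partial V}{\partial\log\lambda}=\lambda\sum_s\tau_sD(\pi_s\Vert\mu)
$$

To first order, making contracts one percent cheaper to read is better than making health one percent cheaper to learn exactly when

$$
\eta\sum_s\tau_sD(q_s\Vert\phi)>\sum_s\tau_sD(\pi_s\Vert\mu)
$$

If exposure is observed and choice depends on the state, every term is identified. The two interventions can be ranked without estimating utility.

These results require that the analyst observe the state after the fact and that agents within the compared populations share their parameters. With latent heterogeneity they hold type by type and need not hold for aggregate shares. Estimates based on (16) will also be imprecise when the $q_s$ are close together.

## 5 Conclusion

On a Monty Hall menu with Shannon prices, the work of learning the inputs to a decision can be computed exactly. The agent does as well as possible by learning about herself and then searching. She pays for filtering, for sorting, and for the common information that links what she chooses to what she needs.

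The last term changes the economics. It produces complete neglect of payoff-relevant states, and it allows a locally beneficial exposure rule to end in a trap. The same structure ties the dispersion of beliefs to the dispersion of search strategies, which lets choice data reveal the relative price of the two frictions. Small menus of uncertain composition and fixed costs per inspection fall outside the exact solution and remain open.
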